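# The Maratos Effect in Nonmonotone Feasible SQP: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Panier, Tits and Zhou proposed a Sequential Quadratic Programming (SQP) algorithm for inequality constrained problems that keeps its iterates feasible and uses a nonmonotone line search. They showed that it eventually always accepts its uncorrected full step and converges two-step superlinearly. The hypotheses are a compact level set, linearly independent active gradients, second order sufficiency with strict complementarity at an accumulation point, and bounded, uniformly positive definite Hessian approximations satisfying Powell's projected condition. We give a short, self-contained proof under these hypotheses. Errors are measured against the square root of the objective gap, and one estimate on that scale yields both the acceptance of the steps and the rate. The proof needs two continuous derivatives instead of three, and two stored objective values instead of four.

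**Key words.** constrained optimization, sequential quadratic programming, Maratos effect, nonmonotone line search, feasible iterates

**AMS(MOS) subject classifications.** 90C30, 65K10

## 1. Introduction

We are concerned with feasible methods for the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g(x)\le 0,$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Even near a solution, the full SQP step may leave the feasible set or fail a descent test. The second difficulty is the Maratos effect [10]. Both can be removed by a second order correction [11], [12], at the cost of extra constraint evaluations in every iteration.

Bonnans, Panier, Tits and Zhou [3] avoid this cost, building on [13] and on the nonmonotone line search of Grippo, Lampariello and Lucidi [7]. Their algorithm first tries a slightly tilted SQP step, testing it against the largest of the last four objective values. A correction is computed only if this trial fails. Their main result [3, Theorem 3.8] is that, under standard second order assumptions, the trial fails only finitely often. Related schemes include the watchdog technique [5], the method of He, Diao and Gao [8], and the minimax method of Zhou and Tits [16], which can work with three stored values.

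The proof in [3] has four stages. Global convergence is established and used to obtain convergence of the whole sequence. The corrected unit step is then shown to be acceptable. Next comes two-step superlinear convergence. Finally, this rate is used to compare the trial value with $f(x_{k-3})$. Several of these steps are referred to [12] and [13] or stated without proof.

Here the first stage is replaced by a local capture argument, and the other three follow from one estimate. Normalize the solution so that $x^*=0$ and $f(x^*)=0$. Let $y_k$ be the tilted trial point and $\tilde y_k$ the corrected one. We show that

$$\|y_k\|^2+\|\tilde y_k\|^2=o(f(x_k)). \tag{1.1}$$

The scale $\sqrt{f(x_k)}$ is convenient because, at a feasible point, $f$ dominates the active constraint values as well as $\|x\|^2$. The normal part of the SQP step, which Powell's condition does not control, is therefore negligible on this scale. Taylor expansion then gives

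$$f(\tilde y_k)=o(f(x_k)),\qquad f(y_k)=O(\|x_k\|^2), \tag{1.2}$$

and shows that the tests accept feasible trial points whose values are negligible compared with the stored maximum. So the next iterate is $y_k$ or $\tilde y_k$. In either case $f(y_{k+1})=O(\|x_{k+1}\|^2)=o(f(x_k))$, and the next uncorrected trial succeeds. This proves Theorems 3.7 and 3.8 of [3] under assumptions A1′ and A2–A5 below, for any memory of at least two objective values.

The ingredients have well known antecedents. The separation of normal and tangential errors goes back to Powell [14]; see also Boggs, Tolle and Wang [2]. Byrd [4] showed how control of the constraint residual leads to one-step rates. Lemma 3.3 is a form of the growth estimate in [5], Lemma 3.4 is a standard perturbation result in the manner of Robinson [15], and Proposition 3.5 adapts the capture theorem [1] to a nonmonotone search. The feasibility arguments follow the ideas of [3] and [12]. Deducing acceptance of a step from its fast convergence is an idea found in Facchinei [6] and, for convex regularized problems, in Lee and Wright [9]. Our contribution is the reduction to (1.1) and (1.2). No result from these works is used without proof.

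The algorithm is recalled in §2 and analyzed in §3, and §4 contains some closing comments. An appendix gives a short proof of global convergence, on which the proof of the main theorem does not rely.

## 2. The algorithm

Write $X=\{x\mid g(x)\le0\}$, $I(x)=\{j\mid g_j(x)=0\}$ and $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. A *KKT point* is a point $x\in X$ with a multiplier $\mu\ge0$ such that $\nabla_xL(x,\mu)=0$ and $\langle\mu,g(x)\rangle=0$. The standing assumptions are those of [3].

**A1.** $f$ and $g$ are continuously differentiable.

**A2.** The set $S=\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

**A3.** At each $x\in X$, the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

The algorithm uses symmetric matrices $H_k$ such that, for fixed $\sigma_1,\sigma_2>0$,

$$\sigma_1\|d\|^2\le\langle d,H_kd\rangle\le\sigma_2\|d\|^2\qquad\forall d,\ \forall k, \tag{2.1}$$

and a continuous map $d^1:\mathbb R^n\to\mathbb R^n$ such that

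$$g_j(x)+\langle\nabla g_j(x),d^1(x)\rangle<0\qquad\forall x\in X,\ \forall j. \tag{2.2}$$

Both requirements are in force throughout. Let $\bar g_{k,j}(d)=g_j(x_k)+\langle\nabla g_j(x_k),d\rangle$, and let $QP_k$ be the program

$$\min_d\ \tfrac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle\quad\text{s.t. }\bar g_{k,j}(d)\le0,\quad j=1,\dots,m.$$

For a fixed integer $M\ge1$, put

$$F_k=\max\{f(x_i)\mid \max(0,k-M)\le i\le k\}.$$

The algorithm of [3] is the case $M=3$ of the following.

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,1/2)$; $\beta,\theta\in(0,1)$; $\gamma\in(2,3)$; $\underline C,\underline d>0$.

*Data.* $x_0\in X$, $H_0$, $C_0=\underline C$, $k=0$.

*Step 1. New iterate.*

*i.* Let $d_k^0$ solve $QP_k$ and put $\delta_k=\|d_k^0\|$. Stop if $\delta_k=0$.

*ii.* Put $v_k=\min\{C_k\delta_k^2,\delta_k\}$ and $d_k(\rho)=(1-\rho)d_k^0+\rho\, d^1(x_k)$. If $\bar g_{k,j}(d_k^0)\le-v_k$, let $\rho_{k,j}=0$. Otherwise let $\rho_{k,j}$ be the largest $\rho\in[0,1]$ with $\bar g_{k,j}(d_k(\rho))\ge-v_k$.

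*iii.* Put $\rho_k^\ell=\max_j\rho_{k,j}$, $d_k^\ell=d_k(\rho_k^\ell)$ and $y_k=x_k+d_k^\ell$.

*iv.* If $y_k\in X$ and $f(y_k)\le F_k+\alpha\langle\nabla f(x_k),d_k^0\rangle$, set $t_k=1$, $x_{k+1}=y_k$ and go to Step 2.

*v.* Put $d_k^g=d_k(\rho_k^g)$, where $\rho_k^g$ is the largest $\rho\in[0,\rho_k^\ell]$ with $\langle\nabla f(x_k),d_k(\rho)\rangle\le\theta\langle\nabla f(x_k),d_k^0\rangle$.

*vi.* Let $\tilde d_k$ solve

$$\begin{aligned}\min_{\tilde d}\quad&\tfrac12\langle d_k^g+\tilde d,H_k(d_k^g+\tilde d)\rangle+\langle\nabla f(x_k),\tilde d\rangle\\ \text{s.t.}\quad&g_j(x_k+d_k^g)+\langle\nabla g_j(x_k),\tilde d\rangle\le-\|d_k^g\|^\gamma,\quad j=1,\dots,m.\end{aligned}$$

Use $\tilde d_k=0$ instead if no solution exists or if its norm exceeds $\delta_k$.

*vii.* With $x_k(t)=x_k+td_k^g+t^2\tilde d_k$, let $t_k$ be the first $t$ among $1,\beta,\beta^2,\dots$ such that

$$x_k(t)\in X,\qquad f(x_k(t))\le F_k+\alpha t\langle\nabla f(x_k),d_k^g\rangle .$$

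Set $x_{k+1}=x_k(t_k)$.

*Step 2. Updates.* Choose $H_{k+1}$. If $\delta_k>\underline d$, set $C_{k+1}=\underline C$. Otherwise set $C_{k+1}=C_k$ if $y_k\in X$, and $C_{k+1}=2C_k$ if not. Replace $k$ by $k+1$ and return to Step 1. □

In the analysis, $d_k^g$, $\tilde d_k$ and $\tilde y_k=x_k+d_k^g+\tilde d_k$ are defined for every $k$, whether or not the algorithm computes them.

## 3. Convergence results

Constants implicit in $O(\cdot)$ never depend on $k$. The algorithm can stop only at a KKT point, and we consider runs that do not stop.

### 3.1. Global convergence

Since $d=0$ is feasible for $QP_k$,

$$\langle\nabla f(x_k),d_k^0\rangle\le-\tfrac12\sigma_1\delta_k^2. \tag{3.1}$$

Every accepted step therefore satisfies

$$f(x_{k+1})\le F_k-\tfrac12\alpha\theta\sigma_1t_k\delta_k^2. \tag{3.2}$$

Hence $\{F_k\}$ is nonincreasing and $x_k\in S$. By compactness and (3.1), $d^1(x_k)$ and $d_k^0$ are bounded. By (2.2), there is $\eta>0$ such that $\bar g_{k,j}(d^1(x_k))\le-\eta$ for all $k$ and $j$.

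**Lemma 3.1.** *The differences $d_k^\ell-d_k^0$ and $d_k^g-d_k^0$ are $O(v_k)$. In particular, $d_k^\ell$, $d_k^g$ and $x_{k+1}-x_k$ are $O(\delta_k)$. Moreover, $\bar g_{k,j}(d_k^\ell)\le-\min\{v_k,\eta\}$ for all $j$.*

*Proof.* The affine function $\varphi(\rho)=\bar g_{k,j}(d_k(\rho))$ has $\varphi(0)\le0$ and $\varphi(1)\le-\eta$. If $\rho_{k,j}>0$, then $-v_k\le\varphi(\rho_{k,j})\le-\eta\rho_{k,j}$. Thus $\rho_k^g\le\rho_k^\ell\le v_k/\eta$. This gives the first claim, and the second follows from $v_k\le\delta_k$ and $\|\tilde d_k\|\le\delta_k$.

By construction, either $\varphi(\rho_{k,j})\le-v_k$ or $\rho_{k,j}=1$. So $\varphi\le-\min\{v_k,\eta\}$ at both ends of $[\rho_{k,j},1]$, and this interval contains $\rho_k^\ell$. □

**Theorem 3.2.** *Under A1–A3, the search in Step 1 vii always terminates, $\delta_k\to0$, and every accumulation point of $\{x_k\}$ is a KKT point.*

The proof is in the appendix. The theorem shows that the algorithm is well defined and that the KKT property in A4 below is automatic. It plays no other role.

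### 3.2. Superlinear convergence

We add the local assumptions of [3], except that three derivatives are required there in A1′.

**A1′.** $f$ and $g$ are twice continuously differentiable.

**A4.** $\{x_k\}$ has an accumulation point $x^*$ that is a KKT point, with multiplier $\mu^*$, at which the following holds. We have $\mu_j^*>0$ for all $j\in I:=I(x^*)$, and $W=\nabla_{xx}^2L(x^*,\mu^*)$ is positive definite on $T=\{p\mid\langle\nabla g_j(x^*),p\rangle=0,\ j\in I\}$.

**A5.** (Powell's condition.) $P_k(H_k-W)P_kd_k^0=o(\delta_k)$, where $R_k=[\nabla g_j(x_k)]_{j\in I}$ and $P_k$ is the orthogonal projector onto $\ker R_k^T$.

These assumptions hold for the rest of this section. We translate so that $x^*=0$ and $f(x^*)=0$, and write

$$h=(g_j)_{j\in I},\qquad \lambda=(\mu^*_j)_{j\in I},\qquad s(x)=-\langle\lambda,h(x)\rangle,\qquad L(x)=f(x)-s(x).$$

Let $R=[\nabla g_j(0)]_{j\in I}$, which has full column rank, and let $P$ be the orthogonal projector onto $T$. If $I$ is empty, all terms involving $h$, $R$ or $R_k$ are absent. Since $L(0)=0$ and $\nabla L(0)=0$,

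$$f(x)=s(x)+\tfrac12\langle x,Wx\rangle+o(\|x\|^2). \tag{3.3}$$

**Lemma 3.3.** *There is $c>0$ such that $f(x)\ge c\,(\|x\|^2+\|h(x)\|)$ for all $x\in X$ near $0$.*

*Proof.* Let $q=\|x\|^2+\|h(x)\|$. Since $\lambda>0$ and $h(x)\le0$, we have $s(x)\ge c_1\|h(x)\|$ with a fixed $c_1>0$. Also $R^Tx=h(x)+O(\|x\|^2)=O(q)$, so $x-Px=O(q)$. By A4, with a fixed $c_2>0$,

$$\langle x,Wx\rangle=\langle Px,WPx\rangle+o(q)\ge c_2\|Px\|^2+o(q)=c_2\|x\|^2+o(q).$$

Substitute these two bounds in (3.3). □

One lemma covers both quadratic programs in the algorithm. For $r\in\mathbb R^m$, let $QP_k(r)$ denote $QP_k$ with the constraints changed to $\bar g_{k,j}(d)+r_j\le0$.

**Lemma 3.4.** *If $\|x_k\|+\|r\|$ is below a threshold independent of $k$, then $QP_k(r)$ has a unique solution, equal to $d_k^0+O(\|r\|)$, and the constraints indexed by $I$ are active there. Moreover, $\delta_k=O(\|x_k\|)$ and*

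$$P_k\bigl(H_kd_k^0+\nabla L(x_k)\bigr)=0,\qquad h(x_k)+R_k^Td_k^0=0. \tag{3.4}$$

*Proof.* Consider the linear system

$$\begin{pmatrix}H_k&R_k\\R_k^T&0\end{pmatrix}\begin{pmatrix}d\\ \nu\end{pmatrix}=-\begin{pmatrix}\nabla L(x_k)\\h(x_k)+r_I\end{pmatrix}.$$

With $R$ in place of $R_k$, the matrices allowed by (2.1) form a compact set of invertible matrices. So the inverse is uniformly bounded for $x_k$ near $0$, and $(d,\nu)=O(\|x_k\|+\|r\|)$.

For small $x_k$ and $r$, it follows that $\lambda+\nu>0$ and that $d$ strictly satisfies the constraints outside $I$. Since $\nabla L(x_k)=\nabla f(x_k)+R_k\lambda$, the vector $d$ satisfies the optimality conditions of the strictly convex program $QP_k(r)$, with multipliers $\lambda+\nu$ on $I$ and zero elsewhere. All the claims now follow from the linear system and its case $r=0$. □

**Proposition 3.5.** *We have $x_k\to0$ and $\|x_{k+1}\|=O(\|x_k\|)$.*

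*Proof.* By Lemmas 3.1, 3.3 and 3.4, there are a ball $B$ centered at $0$ and a constant $K$ such that

$$x_k\in B\quad\Longrightarrow\quad\|x_{k+1}\|\le K\|x_k\|\quad\text{and}\quad\|x_k\|^2\le Kf(x_k)\le KF_k.$$

Along a subsequence on which $x_k\to0$, the points $x_{k+1},\dots,x_{k+M}$ therefore also tend to $0$, and so does $F_{k+M}$. By monotonicity, the whole sequence $\{F_k\}$ tends to $0$.

For large $k$, $x_k\in B$ thus implies $\|x_{k+1}\|\le K\sqrt{KF_k}$, and hence $x_{k+1}\in B$. The iterates visit $B$ infinitely often, so they eventually stay in it. Then $\|x_k\|^2\le KF_k\to0$. □

In particular, $\delta_k\to0$, $R_k\to R$ and $P_k\to P$. We turn to the two trial points.

**Proposition 3.6.** *For large $k$, both $y_k$ and $\tilde y_k$ are feasible. The vectors $d_k^\ell-d_k^0$, $d_k^g-d_k^0$, $\tilde d_k$ and $h(y_k)$ are $O(\delta_k^2)$, and $h(\tilde y_k)=o(\delta_k^2)$.*

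*Proof.* By Lemma 3.1 and Taylor's formula, there is $N$ such that, for all $j$ and all large $k$,

$$g_j(y_k)\le-\min\{C_k\delta_k^2,\delta_k\}+N\delta_k^2.$$

Thus, for large $k$, $y_k$ can be infeasible only if $C_k<N$. Once $\delta_k$ stays below $\underline d$, each infeasible $y_k$ doubles $C_k$, and nothing else changes $C_k$. Hence $y_k$ is eventually feasible and $C_k$ is eventually constant. So $v_k=O(\delta_k^2)$, and Lemma 3.1 gives the bounds on $d_k^\ell-d_k^0$ and $d_k^g-d_k^0$. By (3.4),

$$h(y_k)=h(x_k)+R_k^Td_k^0+O(\delta_k^2)=O(\delta_k^2).$$

In the variable $d=d_k^g+\tilde d$, the program in Step 1 *vi* is, up to a constant in the objective, $QP_k(r)$ with

$$r_j=g_j(x_k+d_k^g)-\bar g_{k,j}(d_k^g)+\|d_k^g\|^\gamma=O(\delta_k^2).$$

By Lemma 3.4, for large $k$ it has a solution $\tilde d_k=O(\delta_k^2)$, which is therefore not discarded, and the constraints indexed by $I$ are active. For $j\in I$ this gives

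$$g_j(\tilde y_k)=g_j(x_k+d_k^g)+\langle\nabla g_j(x_k),\tilde d_k\rangle+O(\delta_k^3)=-\|d_k^g\|^\gamma+O(\delta_k^3).$$

Since $\|d_k^g\|/\delta_k\to1$ and $2<\gamma<3$, this quantity is eventually negative and is $o(\delta_k^2)$. The other constraints eventually hold because $\tilde y_k\to0$. □

The next proposition contains the central estimate. It is the only place where A5 is used.

**Proposition 3.7.** *We have*

$$\|x_k+d_k^0\|^2=o(f(x_k)), \tag{3.5}$$

*and, for both $d=d_k^0$ and $d=d_k^g$,*

$$-\langle\nabla f(x_k),d\rangle\le(2+o(1))\,f(x_k). \tag{3.6}$$

*Proof.* Put $\varepsilon_k=\sqrt{f(x_k)}$ and $z_k=x_k+d_k^0$. By Lemmas 3.3 and 3.4, the vectors $x_k$, $d_k^0$ and $z_k$ are $O(\varepsilon_k)$, while

$$R_k^Td_k^0=-h(x_k)=O(\varepsilon_k^2).$$

Hence $d_k^0-P_kd_k^0=O(\varepsilon_k^2)$, and A5 yields $P_k(H_k-W)d_k^0=o(\varepsilon_k)$. Insert this in (3.4), together with $\nabla L(x_k)=Wx_k+o(\varepsilon_k)$ and $h(x_k)=R_k^Tx_k+o(\varepsilon_k)$. The result is

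$$P_kWz_k=o(\varepsilon_k),\qquad R_k^Tz_k=o(\varepsilon_k).$$

As $z_k=O(\varepsilon_k)$, we may replace $P_k,R_k$ by $P,R$. The linear map $z\mapsto(PWz,R^Tz)$ is injective by A4, since any $z$ in its kernel lies in $T$ and has $\langle z,Wz\rangle=0$. Thus $z_k=o(\varepsilon_k)$, which is (3.5).

By (3.5) and Proposition 3.6, both choices of $d$ equal $-x_k+o(\varepsilon_k)$. Both are feasible for $QP_k$, being convex combinations of $d_k^0$ and $d^1(x_k)$. So $\langle\lambda,R_k^Td\rangle\le s(x_k)$, and by (3.3),

$$\begin{aligned}-\langle\nabla f(x_k),d\rangle&=-\langle\nabla L(x_k),d\rangle+\langle\lambda,R_k^Td\rangle\\&\le\langle x_k,Wx_k\rangle+s(x_k)+o(\varepsilon_k^2)\\&=2f(x_k)-s(x_k)+o(\varepsilon_k^2).\end{aligned}$$

Since $s(x_k)\ge0$, this proves (3.6). □

**Theorem 3.8.** *Assume A1′, A2–A5, (2.1) and (2.2), and let $M\ge1$. Then $x_k\to x^*$, and the test in Step 1 iv is passed for all large $k$. Thus eventually $x_{k+1}=x_k+d_k^\ell$ and no correction $\tilde d_k$ is computed. Moreover,*

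$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|),\qquad\|x_{k+2}-x^*\|=o(\|x_k-x^*\|).$$

*Proof.* Convergence and the first rate estimate are Proposition 3.5. By Proposition 3.6, both trial points equal $x_k+d_k^0+O(\delta_k^2)$. Also $\delta_k^2=O(\|x_k\|^2)=O(f(x_k))$. So (3.5) gives

$$\|y_k\|^2+\|\tilde y_k\|^2=o(f(x_k)). \tag{3.7}$$

By (3.3), $f(x)=O(\|h(x)\|+\|x\|^2)$ near $0$. Proposition 3.6, (3.7) and $y_k=O(\|x_k\|)$ therefore give

$$f(\tilde y_k)=o(f(x_k)),\qquad f(y_k)=O(\|x_k\|^2). \tag{3.8}$$

By (3.6) and $0\le f(x_k)\le F_k$, the right-hand sides of the decrease tests in Step 1 *iv*, and in Step 1 *vii* with $t=1$, are at least $(1-2\alpha-o(1))F_k$. Now $\alpha<1/2$, and both trial points are eventually feasible. Hence *a trial point whose value is $o(F_k)$ passes its test for all large $k$.*

By (3.8), this applies to $\tilde y_k$. So $x_{k+1}\in\{y_k,\tilde y_k\}$ for large $k$, and in either case (3.7) gives $\|x_{k+1}\|^2=o(f(x_k))$. Using (3.8) again, and $f(x_k)\le F_{k+1}$, which holds because $M\ge1$, we obtain

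$$f(y_{k+1})=O(\|x_{k+1}\|^2)=o(f(x_k))=o(F_{k+1}). \tag{3.9}$$

So $y_{k+1}$ passes the test in Step 1 *iv* for all large $k$.

Finally, since now $x_{k+1}=y_k$ for all large $k$, (3.7) and (3.8) yield

$$\|x_{k+2}\|^2=o(f(y_k))=o(\|x_k\|^2).\qquad\square$$

## 4. Concluding remarks

For $M=3$, Theorem 3.8 contains Theorems 3.7 and 3.8 of [3]. There the rate is needed to prove acceptance of the uncorrected step, whereas here both follow from (3.7) and (3.8). Nonmonotonicity is needed only in the last equality of (3.9), which explains why two stored values suffice. Relation (3.9) also shows that the objective gaps converge two-step superlinearly under the same assumptions.

As in [3], Powell's condition is a hypothesis, and we do not verify it for any particular update of $H_k$. We have not treated the minimax extension outlined in [3].

## Appendix

*Proof of Theorem 3.2.* Fix $\omega>0$ and consider the iterations with $\delta_k\ge\omega$. On these, $v_k\ge\min\{\underline C\omega^2,\omega\}$. Step 1 *v* amounts to $d_k^g=d_k^0+\tau_k(d_k^\ell-d_k^0)$, where $\tau_k$ is the largest $\tau\in[0,1]$ with

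$$\tau\langle\nabla f(x_k),d_k^\ell-d_k^0\rangle\le(1-\theta)\,|\langle\nabla f(x_k),d_k^0\rangle|.$$

By (3.1) and boundedness, $\tau_k$ is bounded away from zero. Lemma 3.1 and (3.1) then give $c=c(\omega)>0$ such that $\bar g_{k,j}(d_k^g)\le-c$ for all $j$ and $\langle\nabla f(x_k),d_k^g\rangle\le-c$. Consequently

$$\begin{aligned}g_j(x_k(t))&=(1-t)g_j(x_k)+t\,\bar g_{k,j}(d_k^g)+o(t)\le-ct+o(t),\\ f(x_k(t))&\le F_k+\alpha t\langle\nabla f(x_k),d_k^g\rangle-(1-\alpha)ct+o(t).\end{aligned}$$

The terms $o(t)$ are uniform in $k$, since the gradients are uniformly continuous on bounded sets. So the search terminates, with $t_k$ bounded below by a positive number depending only on $\omega$.

We next use the backward induction of [7]. The sequence $\{F_k\}$ decreases to a finite limit $F$. Suppose that $f(x_{k+1})\to F$ along some sequence of indices tending to infinity. Then (3.2) and the bound on $t_k$ give $\delta_k\to0$ along these indices. By Lemma 3.1, also $f(x_k)\to F$ along them.

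Choose $i(k)\in\{k-M,\dots,k\}$ with $f(x_{i(k)})=F_k$, and apply this observation $M+1$ times. We get $\delta_{i(k)-p}\to0$ for $p=1,\dots,M+1$. One of these indices is $k-M-1$, so $\delta_k\to0$.

Finally, the multipliers $\mu_k\ge0$ of $QP_k$ satisfy

$$H_kd_k^0+\nabla f(x_k)+\sum_j\mu_{k,j}\nabla g_j(x_k)=0,\qquad\mu_{k,j}\,\bar g_{k,j}(d_k^0)=0. \tag{A.1}$$

Taking the inner product of the first equation with $d^1(x_k)-d_k^0$ gives

$$\eta\sum_j\mu_{k,j}\le\langle H_kd_k^0+\nabla f(x_k),\,d^1(x_k)-d_k^0\rangle,$$

so $\{\mu_k\}$ is bounded. Passing to the limit in (A.1) along a subsequence shows that each accumulation point of $\{x_k\}$ is a KKT point. □
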